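# THE BACKWARD ERROR OF EARLY IDENTIFICATION OF ZERO VARIABLES IN DETERMINISTIC INTERIOR-POINT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An indicator predicts which variables of a linear program vanish at a solution. We measure a prediction by its *defect*, the least number of variables whose costs and bounds must be changed to make it correct to a relative tolerance $\eta\le 1/2$. From any strictly feasible point of a problem with $n$ variables, a primal-dual method controlled by the Tapia indicators attains defect $O(nL^2/T)$ after $T$ Newton systems. Here $L=\ln(\kappa/\eta)$, and $\kappa$ is the ratio of the largest to the smallest initial complementarity product. Conversely, consider any deterministic method that learns about the constraint matrix only through Newton systems, with arbitrary positive definite scalings and right-hand sides. If $n$ is even and $T$ is at most a small multiple of $\sqrt n$, its defect is $\Omega(n/T)$ on some problem, even from a centered start and with $\eta=1/2$. For such methods, starts and tolerance, guaranteeing defect at most $k$, where $1\le k<n/2$, takes $\Theta(\min\{\sqrt n,n/k\})$ Newton systems.

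**Key words.** Interior-point methods, Tapia indicator, zero variables, backward error, oracle complexity

**AMS subject classifications.** 65K05, 90C05, 90C51, 90C60

## 1. Introduction

This paper asks how much a given number of Newton systems can reveal about the zero variables of the linear program

$$
\text{minimize } c^Tx\quad\text{subject to}\quad Ax=b,\quad x\ge0, \tag{1.1}
$$

where $A\in\mathbf R^{m\times n}$ has rank $m$. Let

$$
\mathcal F=\{(x,y): Ax=b,\ A^T\lambda+y=c\ \text{ for some }\lambda\}.
$$

A pair in $\mathcal F$ is optimal when it is nonnegative and $XYe=0$. Here $X=\operatorname{diag}(x)$, $Y=\operatorname{diag}(y)$ and $e=(1,\dots,1)^T$. We assume that a strictly feasible pair is given, that is, $(x^0,y^0)\in\mathcal F$ with $(x^0,y^0)>0$. It is *centered* if all the products $x_i^0y_i^0$ are equal. We write $\mathcal Z^*$ for the set of indices of the zero primal variables at a strictly complementary solution.

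An iteration of a primal-dual method chooses a target $w$ for the complementarity products and solves the Newton system

$$
A\Delta x=0,\qquad A^T\Delta\lambda+\Delta y=0,\qquad Y\Delta x+X\Delta y=w-XYe. \tag{1.2}
$$

Tapia [17] proposed predicting active constraints from the quotients

$$
p_i=\frac{x_i+\Delta x_i}{x_i},\qquad q_i=\frac{y_i+\Delta y_i}{y_i}. \tag{1.3}
$$

El-Bakry, Tapia and Zhang [7] proved that these quotients identify $\mathcal Z^*$ in the limit, under the conditions that give superlinear convergence of the duality gap. In their experiments the quotients were useful much earlier. They argued [7, Section 7] that the value of an indicator lies in its behavior far from a solution, and they noted that no measure of this behavior was available.

The finite termination results of Ye [21] and Spielman and Teng [16] take effect once the duality gap is small. Allamigeon, Dadush, Loho, Natura and Végh [2] compare relative primal and dual steps to find the partition that governs a long straight segment of the central path. These analyses use path-following methods, whose standard bounds [9, 13] allow order $\sqrt n$ iterations for each halving of the gap.

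Lower bounds for classes of interior-point methods were given by Todd and Ye [19], by Deza, Nematollahi and Terlaky [6], and by Allamigeon et al. [1, 3]. They restrict the search directions or the trajectory, and they do not limit what an indicator could infer from the steps. Kornowski and Shamir [10] and Wu and Fang [20] proved information bounds for matrix games, but they count matrix-vector products rather than solutions of rescaled linear systems.

We propose a global measure, the *defect* of a prediction. It is a backward error: the number of variables whose data must be changed for the prediction to hold to a tolerance $\eta$. We prove two results about it.

1. From any strictly feasible start, $T$ Newton systems and the quotients (1.3) give defect $O(nL^2/T)$. The factor $L$ is logarithmic in the tolerance and in the spread of the initial products. Thus $O(L^2/\varepsilon)$ systems give defect at most $\varepsilon n$, whatever the dimension.
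2. For even $n$ and $T$ below a small multiple of $\sqrt n$, every deterministic method that accesses $A$ only through $T$ Newton systems has defect $\Omega(n/T)$ on some problem. There is no restriction on its barrier, neighborhood, memory or indicator.

For a centered start and a fixed tolerance, the two bounds match up to a constant factor.

Section 2 defines the defect, and Section 3 proves the upper bound. Section 4 examines the information contained in one Newton system. Section 5 proves the lower bound, and Section 6 contains concluding remarks. Unsubscripted vector norms are Euclidean.

## 2. The Defect of a Prediction

A *prediction* is a set $\mathcal Z\subseteq\{1,\dots,n\}$. It asserts that $x_i$ vanishes for $i\in\mathcal Z$ and that $y_i$ vanishes for $i\notin\mathcal Z$.

**DEFINITION 2.1.** Let $0\le\eta\le1/2$. An index $i$ *agrees* with $\mathcal Z$ at $(x,y)\in\mathcal F$ if $x_i\ge0$, $y_i\ge0$, and

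$$
x_i\le\eta x_i^0\ \text{ when } i\in\mathcal Z,\qquad y_i\le\eta y_i^0\ \text{ when } i\notin\mathcal Z .
$$

The *defect* $\operatorname{def}_\eta(\mathcal Z)$ is the minimum, over $(x,y)\in\mathcal F$, of the number of indices that do not agree.

To see that this is a backward error, let $C$ be the set of disagreeing indices at $(\bar x,\bar y)$. For $i\in C$, replace the bound $x_i\ge0$ by $x_i\ge\bar x_i$ and the cost $c_i$ by $c_i-\bar y_i$. We obtain a feasible primal-dual pair for the altered problem at which every slack predicted to vanish has been reduced by the factor $\eta$. If $\eta=0$, the pair is optimal. Conversely, such a pair for a problem altered only on $C$ gives a point of $\mathcal F$ at which every index outside $C$ agrees.

Evaluating the definition at a strictly complementary solution gives

$$
\operatorname{def}_{1/2}(\mathcal Z)\le\operatorname{def}_\eta(\mathcal Z)\le\operatorname{def}_0(\mathcal Z)\le|\mathcal Z\,\triangle\,\mathcal Z^*|. \tag{2.1}
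$$

The last quantity is the forward error. Theorem 5.1 shows that it cannot be controlled in the early iterations.

The two trivial predictions, all indices and none, have defect at most $m$ and $n-m$, respectively. The measure is therefore of most interest when both numbers are proportional to $n$.

For integer data a small tolerance is as good as zero.

**PROPOSITION 2.2.** *Assume that $A$, $b$, $c$ are integral, that all subdeterminants of $A$ have absolute value at most $D$, and that all components of $x^0$ and $y^0$ are at most $M$. If $\eta<1/(nMD)$, then $\operatorname{def}_\eta(\mathcal Z)=\operatorname{def}_0(\mathcal Z)$ for every $\mathcal Z$.*

*Proof.* Let $C$ be the set of disagreeing indices at a pair attaining $\operatorname{def}_\eta(\mathcal Z)$. Consider the two linear programs

$$
\min\Big\{\sum_{i\in\mathcal Z\setminus C}x_i:\ Ax=b,\ x_i\ge0\ (i\notin C)\Big\},
$$

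$$
\min\Big\{\sum_{i\notin\mathcal Z\cup C}y_i:\ y=c-A^T\lambda,\ y_i\ge0\ (i\notin C)\Big\}.
$$

Both optimal values lie in $[0,nM\eta]$, and each is attained on a minimal face. By Cramer's rule, such a face contains a rational point with a common denominator at most $D$. Each value is therefore zero or at least $1/D$, so both are zero. At the two minimizers every index outside $C$ agrees with tolerance zero. □

## 3. The Tapia Indicators Far from a Solution

A standard method shortens its entire step when a single variable threatens to become negative. The method below always takes the full step. It resets any variable whose Tapia quotients are abnormal, which amounts to changing the data of that variable.

The targets follow the target-following approach of Jansen, Roos, Terlaky and Vial [8]. Altering a problem on a few overloaded coordinates is an idea from the flow algorithms of Christiano et al. [5] and Mądry [12].

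Let $0<\eta\le1/2$, and put

$$
w_i^0=x_i^0y_i^0,\qquad \kappa=\frac{\max_i w_i^0}{\min_i w_i^0},\qquad L=\ln\frac\kappa\eta .
$$

Fix an integer $T\ge48L$, and set $\delta=6L/T\le1/8$ and $T_1=\lceil T/4\rceil$. Let $\omega_0,\dots,\omega_{T_1}$ be the geometric progression from $\min_i w_i^0$ to $\max_i w_i^0$. Let $\omega_{T_1},\dots,\omega_T$ be the geometric progression from $\max_i w_i^0$ to $\eta^3\min_i w_i^0$. The targets are

$$
w_i^k=\max\{w_i^0,\omega_k\}\quad(k\le T_1),\qquad w_i^k=\omega_k\quad(k\ge T_1).
$$

**ALGORITHM 1.** *For $k=0,\dots,T-1$, do*

1. *Solve (1.2) at $(x^k,y^k)$ with target $w^{k+1}$, and form the quotients $p_i^k$, $q_i^k$ of (1.3).*
2. *If both $p_i^k$ and $q_i^k$ lie in $[3/4,5/4]$, accept $i$: set $x_i^{k+1}=p_i^kx_i^k$ and $y_i^{k+1}=q_i^ky_i^k$.*
3. *Otherwise reject $i$: set $x_i^{k+1}=w_i^{k+1}/y_i^k$ and $y_i^{k+1}=y_i^k$.*

*Return $\mathcal Z=\{i:\prod_k p_i^k\le\prod_k q_i^k\}$.*

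The iterates remain positive. Each iteration needs one Newton system and $O(n)$ further operations, and the prediction is invariant under positive diagonal scaling of the variables.

For the analysis define

$$
r_i^k=\frac{x_i^ky_i^k}{w_i^k},\qquad \|z\|_k^2=\frac1{n\omega_k}\sum_i w_i^kz_i^2 .
$$

**PROPOSITION 3.1.** *For $k=0,\dots,T$ we have $\|r^k-e\|_\infty\le1/8$ and $\|r^k-e\|_k\le\delta/2$. Each iteration rejects at most $48\delta^2n$ indices.*

*Proof.* Put $\phi_i=w_i^{k+1}/w_i^k-1$. We first show that

$$
\|\phi\|_\infty\le\delta,\qquad\|\phi\|_k\le\delta,\qquad\|\cdot\|_{k+1}\le\|\cdot\|_k. \tag{3.1}
$$

For $k<T_1$ we have $1\le\omega_{k+1}/\omega_k\le e^{4L/T}\le1+\delta$. Hence $0\le w_i^{k+1}-w_i^k\le\delta\omega_k$. Since $w_i^k\ge\omega_k$, this gives the first two bounds. The third holds because $w_i^k/\omega_k$ does not increase with $k$. For $k\ge T_1$ all targets are equal and $1\ge\omega_{k+1}/\omega_k\ge e^{-6L/T}\ge1-\delta$, so (3.1) holds again.

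We now use induction, starting from $r^0=e$. Write $r=r^k$, $u=p^k-e$ and $v=q^k-e$. The last equation of (1.2) and the identity $\Delta x^T\Delta y=0$ give

$$
r_i(u_i+v_i)=1+\phi_i-r_i,\qquad\sum_i w_i^kr_iu_iv_i=0 .
$$

Consequently

$$
\sum_i w_i^kr_i(u_i^2+v_i^2)=\sum_i w_i^k\frac{(1+\phi_i-r_i)^2}{r_i}.
$$

Since $r_i\ge7/8$ and $\|e+\phi-r\|_k\le3\delta/2$, we obtain

$$
\|u\|_k^2+\|v\|_k^2\le\Big(\frac87\Big)^2\Big(\frac{3\delta}2\Big)^2\le3\delta^2. \tag{3.2}
$$

A rejected index contributes more than $1/(16n)$ to the left side of (3.2). This proves the bound on rejections.

A rejected index has $r_i^{k+1}=1$. An accepted index has

$$
r_i^{k+1}-1=\frac{r_i}{1+\phi_i}\,u_iv_i,\qquad \frac{r_i}{1+\phi_i}\le\frac97,\qquad |u_i|,|v_i|\le\frac14 .
$$

For such an index $|r_i^{k+1}-1|\le9/112<1/8$ and $(u_iv_i)^2\le(u_i^2+v_i^2)/32$. By (3.1) and (3.2),

$$
\|r^{k+1}-e\|_{k+1}^2\le\Big(\frac97\Big)^2\frac{3\delta^2}{32}\le\frac{\delta^2}4 .
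$$

This completes the induction. □

**THEOREM 3.2.** *Let $(x^0,y^0)$ be strictly feasible, let $0<\eta\le1/2$, and let $T\ge48L$. Then the prediction of Algorithm 1 satisfies*

$$
\operatorname{def}_\eta(\mathcal Z)\le\frac{1728\,nL^2}{T}.
$$

*If $T\ge48L\sqrt n$, then $\operatorname{def}_\eta(\mathcal Z)=0$.*

*Proof.* Let $C$ be the set of indices that are ever rejected. Then $|C|\le48\delta^2nT=1728nL^2/T$. If $T\ge48L\sqrt n$, then $48\delta^2n<1$ and $C$ is empty.

The pair

$$
(\bar x,\bar y)=(x^0,y^0)+\sum_k(\Delta x^k,\Delta y^k)
$$

belongs to $\mathcal F$. Outside $C$ it coincides with the final iterate, and so it is positive there. For $i\notin C$, the products that define $\mathcal Z$ equal $\bar x_i/x_i^0$ and $\bar y_i/y_i^0$. Moreover,

$$
\frac{\bar x_i}{x_i^0}\cdot\frac{\bar y_i}{y_i^0}\le\frac{9\,\omega_T}{8\,w_i^0}\le\frac98\eta^3\le\eta^2 .
$$

The smaller factor is at most $\eta$, so $i$ agrees with $\mathcal Z$. □

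Combining this theorem with Proposition 2.2 gives an exact statement.

**COROLLARY 3.3.** *Assume the hypotheses of Proposition 2.2 on the data, with $M\ge1$, and let $0<\varepsilon\le1$. Run Algorithm 1 with $\eta=1/(2nMD)$ and*

$$
T=\big\lceil1728\,\varepsilon^{-1}\ln^2(2nMD\kappa)\big\rceil .
$$

*Then $\operatorname{def}_0(\mathcal Z)\le\varepsilon n$.*

**Remarks:**

1. Network problems have $D=1$. Suppose that the data are integral and that the initial components and their reciprocals are polynomially bounded in $n$. Then $O(\varepsilon^{-1}\log^2n)$ Newton systems give a prediction that is exact after changing the costs and bounds of $\varepsilon n$ arcs.
2. The proof of (3.2) needs only $\Delta x^T\Delta y\ge0$. Theorem 3.2 therefore also holds for monotone linear complementarity problems, with $\mathcal F$ replaced by the corresponding affine set.

## 4. The Information in a Newton System

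For the lower bound we take $b=Ae$, $c=e$ and $x^0=y^0=e$. This start is centered. If $V$ is the null space of $A$, then

$$
\mathcal F=(e+V)\times(e+V^\perp).
$$

We call a square matrix $H$ positive definite if $z^THz>0$ for all $z\ne0$. Symmetry is not required.

**DEFINITION 4.1.** A *query* for a subspace $V$ is a pair $(H,f)$ with $H$ positive definite. Its *answer* is the solution of

$$
\Delta x\in V,\qquad\Delta y\in V^\perp,\qquad\Delta x+H\Delta y=f. \tag{4.1}
$$

A *deterministic method with $T$ queries* chooses each query as an arbitrary function of the previous answers. It then returns a prediction, which is an arbitrary function of all $T$ answers.

The answer exists and is unique, because the homogeneous system forces $\Delta y^TH\Delta y=0$. System (1.2) is the case $H=Y^{-1}X$. Affine scaling steps, weighted barrier steps and higher-order corrections also have the form (4.1). So do Newton steps from infeasible points, after a shift of the unknowns. Every right-hand side counts as one query.

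We use the restricted invertibility theorem of Bourgain and Tzafriri [4], in the following special case of the version by Spielman and Srivastava [15].

> **(RI)** If a $d\times d$ matrix has spectral norm at most $1$ and squared Frobenius norm at least $d/4$, then some $\lfloor d/16\rfloor$ of its rows form a matrix of full row rank whose smallest singular value is at least $1/4$.

The same bound then holds for any subset of these rows.

The next result shows that any query admits an answer with nearly prescribed values on many coordinates.

**PROPOSITION 4.2.** *Let $(H,f)$ be a query in $\mathbf R^d$, where $d\ge32$. There are disjoint index sets $S$ and $S'$, each of size $\lfloor d/32\rfloor$, with the following property. For all nonzero $g\in\mathbf R^{S}$ and $h\in\mathbf R^{S'}$ of norm at most $\gamma$, there are $u,v\in\mathbf R^d$ and scalars $\alpha,\beta$ such that*

1. *$u^Tv=0$ and $\alpha u+H(\beta v)=f$;*
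2. *$\|u\|,\|v\|\le48\gamma$;*
3. *$\|u_S-g\|_\infty,\ \|v_{S'}-h\|_\infty\le48\gamma/\sqrt d$.*

*Proof.* We may assume $f\ne0$. Otherwise we apply the construction to any nonzero vector and take $\alpha=\beta=0$.

For $\sigma>0$ consider the $d$-dimensional subspace $\{(u,v):\sigma u+Hv=0\}$ of $\mathbf R^{2d}$. Write it as $\{(U\zeta,W\zeta):\zeta\in\mathbf R^d\}$ with $U^TU+W^TW=I$. The number $\|U\|_F^2$ depends only on the subspace and is continuous in $\sigma$. It tends to $d$ as $\sigma\to0$ and to $0$ as $\sigma\to\infty$. Fix $\sigma$ so that

$$
\|U\|_F^2=\|W\|_F^2=d/2 .
$$

Let $z=(\sigma I+H)^{-1}f$. Call $j$ *large* if $z_j^2>8\|z\|^2/d$. There are at most $d/8$ large indices.

Every row of $U$ and $W$ has norm at most one. If the rows of $U$ with large indices are replaced by zero, its squared Frobenius norm remains at least $3d/8$. By (RI) there is a set $S$ of $\lfloor d/32\rfloor$ indices, none large, such that the row submatrix $U_S$ has smallest singular value at least $1/4$.

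Let $Q$ be the orthogonal projection onto the null space of $U_S$. In $WQ$, replace by zero the rows whose indices are large or lie in $S$. The squared Frobenius norm that remains is at least

$$
d/2-d/32-d/8-d/32\ge d/4 .
$$

By (RI) there is a set $S'$ of $\lfloor d/32\rfloor$ indices, disjoint from $S$ and none large, such that $W_{S'}Q$ has smallest singular value at least $1/4$.

Given $g$ and $h$, choose $\zeta_1$ with $U_S\zeta_1=g$ and $\|\zeta_1\|\le4\gamma$. Then choose $\zeta_2$ in the range of $Q$ with $W_{S'}\zeta_2=h-W_{S'}\zeta_1$ and $\|\zeta_2\|\le20\gamma$. The vectors $\hat u=U(\zeta_1+\zeta_2)$ and $\hat v=W(\zeta_1+\zeta_2)$ satisfy

$$
\hat u_S=g,\qquad\hat v_{S'}=h,\qquad\|\hat u\|^2+\|\hat v\|^2\le(24\gamma)^2 .
$$

Also $\hat u^T\hat v=-\hat v^TH\hat v/\sigma<0$. The quadratic equation

$$
(\hat u+\tau z)^T(\hat v+\tau z)=0
$$

therefore has two nonzero real roots, whose product is $\hat u^T\hat v/\|z\|^2$. The root of smaller absolute value satisfies $\|\tau z\|^2\le|\hat u^T\hat v|\le(24\gamma)^2/2$.

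With this root put $u=\hat u+\tau z$ and $v=\hat v+\tau z$. Then $\sigma u+Hv=\tau f$, so assertion 1 holds with $\alpha=\sigma/\tau$ and $\beta=1/\tau$. Assertion 2 follows from the triangle inequality. Finally, if $j$ is not large, then $|\tau z_j|\le\sqrt{8/d}\,\|\tau z\|\le48\gamma/\sqrt d$. This is assertion 3. □

After an answer has been given, we remove some coordinates and are left with a smaller problem of the same kind. Let an index set $P$ be the disjoint union of $J$, $K$ and $P'$. Let $u,v\in\mathbf R^P$ satisfy $u^Tv=0$, $u_J\ne0$ and $v_K\ne0$. For a subspace $V'\subseteq\mathbf R^{P'}$ define

$$
E(V')=\{\xi u+\tilde x:\ \xi\in\mathbf R,\ \tilde x_J=0,\ \tilde x_{P'}\in V',\ v^T\tilde x=0\}. \tag{4.2}
$$

**PROPOSITION 4.3.** *The subspace $E(V')$ has dimension $\dim V'+|K|$, and*

$$
E(V')^\perp=\{\xi v+\tilde y:\ \xi\in\mathbf R,\ \tilde y_K=0,\ \tilde y_{P'}\in V'^\perp,\ u^T\tilde y=0\}. \tag{4.3}
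$$

*Any query for $E(V')$ can be answered from one query for $V'$, by a procedure that does not depend on $V'$.*

*Proof.* The representation in (4.2) is unique because $u_J\ne0$. The equation $v^T\tilde x=0$ removes one degree of freedom from $\tilde x_K$ because $v_K\ne0$. This gives the dimension.

In the same way, the right side of (4.3) has dimension $\dim V'^\perp+|J|$. For $x$ as in (4.2) and $y$ as in (4.3), write $\pi x=\tilde x_{P'}$ and $\pi'y=\tilde y_{P'}$. Expanding the inner product gives

$$
x^Ty=(\pi x)^T(\pi'y). \tag{4.4}
$$

The two subspaces are thus orthogonal and have complementary dimensions, which proves (4.3).

Let $\mathcal X=E(\mathbf R^{P'})$ and $\mathcal Y=E(\{0\})^\perp$. The maps $\pi$ and $\pi'$ are defined on these spaces, and (4.4) holds there by the same expansion. Given a query $(H,f)$, consider the linear map

$$
\mathcal X\times\mathcal Y\to\mathbf R^P\times\mathbf R^{P'},\qquad(x,y)\mapsto(x+Hy,\ \pi'y).
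$$

If the image of $(x,y)$ is zero, then $y^THy=-x^Ty=0$ by (4.4), and so $x=y=0$. Both spaces have dimension $|P|+|P'|$. Hence the map is bijective.

For each $y'\in\mathbf R^{P'}$ there is therefore a unique pair $(x,y)$ with $x+Hy=f$ and $\pi'y=y'$. Its component $\pi x$ is an affine function of $y'$, say $f'-H'y'$, where $H'$ does not depend on $f$. Taking $f=0$ and using (4.4) gives $y'^TH'y'=y^THy>0$ for $y'\ne0$. Thus $(H',f')$ is a query.

Let $(x',y')$ be its answer for $V'$. The pair $(x,y)$ that corresponds to $y'$ has $\pi x=x'\in V'$ and $\pi'y=y'\in V'^\perp$. By (4.2) and (4.3), it is the answer to $(H,f)$ for $E(V')$. □

## 5. A Lower Bound for Deterministic Indicators

We now build the problem while the method runs, following the resisting-oracle principle of Nemirovski and Yudin [14].

Each answer will have large entries of both signs on a fresh set of coordinates. If these entries all had the same size, the method could discard one such set and use that answer alone. We instead let their sizes decay harmonically. The number of violated bounds is then roughly proportional to the coefficient of the answer. Neither concentrating on one answer nor averaging many will reduce the total.

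**THEOREM 5.1.** *Let $n$ be even and let $1\le T\le2^{-27}\sqrt n$. For every deterministic method with $T$ queries there is a problem (1.1), with $m=n/2$ and centered start $x^0=y^0=e$, on which its prediction $\mathcal Z$ satisfies*

$$
\operatorname{def}_\eta(\mathcal Z)\ge2^{-55}\,\frac nT\qquad\text{for all }0\le\eta\le\tfrac12 .
$$

*Moreover, for every optimal pair $(x^*,y^*)$, at least $0.49n$ indices satisfy either $i\in\mathcal Z$ and $x_i^*>1/2$, or $i\notin\mathcal Z$ and $y_i^*>1/2$.*

*Proof.* Put $\theta=2^{-52}$. Let $\ell$ be the largest even integer with $\ell T^2\le\theta n$, and let $s=\ell T$. Then $\ell\ge2$ and $s\ge\theta n/(2T)$. Define

$$
a_\rho=\min\{T,s/\rho\},\qquad\rho=1,\dots,s .
$$

These numbers are at least one, and

$$
\sum_\rho a_\rho^2\le\ell T^2+s^2\sum_{\rho>\ell}\rho^{-2}\le2\ell T^2\le2\theta n. \tag{5.1}
$$

*Step 1. Answering the queries.* Start with $P_1=\{1,\dots,n\}$. Before stage $t$ we have a set $P_t$ and maps $E_1,\dots,E_{t-1}$ of the form (4.2). All previous answers are correct for

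$$
V=E_1(\cdots E_{t-1}(V')\cdots),
$$

whatever the subspace $V'\subseteq\mathbf R^{P_t}$. Each stage removes $4s$ indices, so $|P_t|\ge(1-4\theta)n\ge n/2$ throughout.

Repeated use of Proposition 4.3 converts the next query into a query for $V'$. Apply Proposition 4.2 to the converted query. The resulting sets $S$ and $S'$ have at least $n/64-1\ge n/128+2s$ elements each.

Draw indices $j_{t,\rho}^+$ and $j_{t,\rho}^-$, for $\rho=1,\dots,s$, uniformly from $S$ without replacement. Call the set of these indices $J_t$. Let $g$ equal $\pm a_\rho$ at $j_{t,\rho}^\pm$ and zero elsewhere. Choose $K_t\subseteq S'$ and $h$ in the same way.

By (5.1) we may take $\gamma=2\sqrt{\theta n}$. The error in assertion 3 of Proposition 4.2 is then at most $96\sqrt{2\theta}<1/2$. We obtain orthogonal vectors $u_t,v_t\in\mathbf R^{P_t}$ with

$$
\|u_t\|\le96\sqrt{\theta n},\qquad\pm u_t(j_{t,\rho}^\pm)\ge a_\rho/2, \tag{5.2}
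$$

and with the corresponding bounds for $v_t$ and $K_t$.

Put $P_{t+1}=P_t\setminus(J_t\cup K_t)$, and define $E_t$ by (4.2) from $u_t,v_t,J_t,K_t$. Every subspace $E_t(V'')$ contains $u_t$ and is orthogonal to $v_t$. Hence $(\alpha u_t,\beta v_t)$ answers the converted query for all of them. Convert this answer back and give it to the method.

*Step 2. Completing the problem.* After $T$ stages the method returns $\mathcal Z$. The set $R=P_{T+1}$ has even size $n-4sT$. Split it into two halves. One of these, which we call $F$, satisfies

$$
|(\mathcal Z\cap R)\,\triangle\,F|\ge|R|/2. \tag{5.3}
$$

Regard $\mathbf R^F$ as a coordinate subspace of $\mathbf R^R$, and set

$$
V=E_1(\cdots E_T(\mathbf R^F)\cdots).
$$

Its dimension is $|F|+2sT=n/2$. Let $A$ be a matrix of full row rank with null space $V$. All the answers are correct for this problem, so the method returns $\mathcal Z$ on it.

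By (4.2), each $z\in V$ has coefficients $\xi_1,\dots,\xi_T$ such that

$$
z_j=\sum_{i\le t}\xi_iu_i(j)\quad(j\in J_t),\qquad z_j=\sum_{i\le T}\xi_iu_i(j)\quad(j\in R\setminus F). \tag{5.4}
$$

By (4.3), the same holds for $V^\perp$, with $v_i$, $K_t$ and $F$ in place of $u_i$, $J_t$ and $R\setminus F$.

*Step 3. Fixing the random choices.* We must ensure that earlier answers cannot cancel many of the large entries of later ones. Fix a vector $\nu$ of $T$ nonnegative integers with $\sum_t\nu_t\le2T$. There are $\binom{3T}{T}\le8^T$ such vectors. For $j\in P_t$ put

$$
B_t(j)=\sum_{i<t}\frac{\nu_i+1}{2T}\,|u_i(j)| .
$$

Call the draw $j_{t,\rho}^\pm$ *marked* if $\rho\le\ell\nu_t/2$, and *bad* if $B_t(j_{t,\rho}^\pm)>1/8$. Which draws are marked depends only on $\nu$, and at most $2s$ are marked.

The vector $B_t$ is determined before stage $t$, and $\|B_t\|\le144\sqrt{\theta n}$ by (5.2). Thus at most $2^{21}\theta n$ of its components exceed $1/8$. Each draw is uniform on at least $n/128$ indices. Conditional on all previous draws, it is therefore bad with probability at most $2^{28}\theta=2^{-24}$.

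It follows that the probability of at least $s/4$ bad marked draws is at most

$$
2^{2s}\,(2^{-24})^{s/4}=2^{-4s}\le2^{-8T}.
$$

The same estimate holds for the sets $K_t$. Since $2\cdot8^T\cdot2^{-8T}<1$, there is an outcome in which, for every $\nu$ and on both sides, fewer than $s/4$ marked draws are bad. Fix such an outcome.

*Step 4. Long steps violate many bounds.* Let $z\in V$ have coefficients with $\|\xi\|_1=1$. We claim that more than $s/4$ components of $z$ are at most $-1/8$.

Take $\nu_t=\lfloor2T|\xi_t|\rfloor$, so that $T\le\sum_t\nu_t\le2T$. There are at least $s/2$ pairs $(t,\rho)$ with $1\le\rho\le\ell\nu_t/2$. For each of them,

$$
|\xi_t|\,a_\rho\ge\frac{\nu_t}{2T}\min\Big\{T,\frac{2T}{\nu_t}\Big\}\ge\frac12 .
$$

By (5.2), one of the two indices $j=j_{t,\rho}^\pm$ has $\xi_tu_t(j)\le-1/4$. Since $|\xi_i|\le(\nu_i+1)/(2T)$, equation (5.4) gives

$$
z_j\le-\tfrac14+B_t(j).
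$$

Fewer than $s/4$ of these indices are bad, and the claim follows.

By homogeneity, if $z\in V$ has $\|\xi\|_1>8$, then $e+z$ has more than $s/4$ negative components. The same holds for $V^\perp$.

*Step 5. Short steps contradict the prediction.* Let $(x,y)\in\mathcal F$, and suppose that at most $s/4$ indices have $x_j<0$ or $y_j<0$. By Step 4, the coefficients of $x-e$ have $\|\xi\|_1\le8$. By (5.2) and (5.4),

$$
\|(x-e)_{R\setminus F}\|\le768\sqrt{\theta n}.
$$

Hence $x_j>1/2$ for all but $2^{22}\theta n=2^{-30}n$ indices of $R\setminus F$. Likewise $y_j>1/2$ for all but $2^{-30}n$ indices of $F$. By (5.3), at least

$$
(1-4\theta)n/2-2^{-29}n\ge0.49n
$$

indices satisfy either $j\in\mathcal Z$ and $x_j>1/2$, or $j\notin\mathcal Z$ and $y_j>1/2$.

An optimal pair has no negative components, so this proves the second assertion. It also shows that, with $\eta=1/2$, every pair in $\mathcal F$ has at least

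$$
\min\{s/4,\ 0.49n\}=s/4\ge2^{-55}n/T
$$

disagreeing indices. The first assertion now follows from (2.1). □

**COROLLARY 5.2.** *Let $n$ be even and let $1\le k<n/2$. For deterministic methods in the sense of Definition 4.1, the number of queries needed to guarantee $\operatorname{def}_{1/2}(\mathcal Z)\le k$ on all problems with $n$ variables and a given centered start is*

$$
\Theta\big(\min\{\sqrt n,\ n/k\}\big).
$$

*Proof.* For a centered start and $\eta=1/2$ we have $L=\ln2$. By Theorem 3.2, either $\lceil831n/k\rceil$ or $\lceil34\sqrt n\rceil$ queries suffice.

At least one query is necessary, because a fixed prediction has defect at least $n/2$ for a suitable coordinate subspace $V$ of dimension $n/2$. For $T\ge1$, Theorem 5.1 requires $T>2^{-27}\sqrt n$ or $T\ge2^{-55}n/k$. □

**Remarks:**

1. In this setting the best guaranteed defect decreases like $n/T$ until it reaches order $\sqrt n$. A further constant factor in $T$ brings it to zero. In the worst case, permission to alter $\sqrt n$ variables therefore saves only a constant factor.
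2. Theorem 3.2 cannot be turned into a bound on the forward error. On the problem of Theorem 5.1 nearly half of the predictions are wrong, even though the quantities wrongly predicted to vanish retain more than half of their initial values at the solution.

## 6. Concluding Remarks

The defect gives a quantitative meaning to the behavior of an indicator far from a solution. In this sense the Tapia indicators, as used in Algorithm 1, give early information on every strictly feasible problem. For a centered start, a fixed tolerance and $T$ below a small multiple of $\sqrt n$, no deterministic method based on $T$ Newton systems improves their worst-case defect by more than a constant factor.

Several questions remain open. The two bounds differ by the factor $L^2$ when the tolerance is small or the start is poorly centered. The lower bound does not cover randomized methods, such as that of Lee and Sidford [11], or methods that read the entries of $A$. Nor does it cover indicators that are given the diagonal of a projection matrix at no charge, such as that of Tapia and Zhang [18]. Finally, we have not optimized the constants or tested Algorithm 1 numerically.
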